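\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Qt}{Q_{\mathrm{tr}}}
\DeclareMathOperator{\pa}{par}

\begin{document}

\begin{flushleft}
{\LARGE\bfseries A Conditional Trichotomy for Finite-State Dynamic Programming in Rooted Trees in the MPC Model\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Assuming the two-cycle conjecture, we determine the round complexity of \emph{every} finite-state dynamic programming problem in rooted trees in the massively parallel computation model (MPC), with $O(n^\delta)$ words of local memory for any constant $0<\delta<1$. The input is one $n$-node tree, with arbitrary degrees and labels from a finite alphabet, given as a list of child--parent edges. The output is one value. The family contains all properties definable in monadic second-order logic and all optimization problems of finite integer index, such as computing the maximum weight of an independent set with bounded integer weights.

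There are exactly three complexities:
\[ O(1),\qquad \Theta(\log\log n),\qquad \Theta(\log n), \]
and it is decidable which one a given problem has. The upper bounds are unconditional and deterministic, and they use $O(n)$ total memory. The conditional lower bounds hold for all randomized algorithms with polynomial total memory.

Gupta et al.\ [SPAA'23] solve all of these problems in $O(\log D)$ rounds, where $D$ is the diameter; in the worst case this is $\Theta(\log n)$. Our result identifies the problems for which that worst case is conditionally optimal. For all other problems it gives an exponential improvement or better.
\end{quotation}

\section{Introduction}

In this work we determine, problem by problem, how fast finite-state dynamic programs on trees can be evaluated in a massively parallel system. Consider three questions about a rooted tree that is given as an unordered list of edges:
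\begin{itemize}
\item The tree consists of two paths, or \emph{legs}, joined at the root. Is a marked leaf below a marked child of the root?
\item The tree is full binary, with red and blue leaves. Do the red leaves form a \emph{clade}, i.e., are they exactly the leaves of one subtree?
\item How large is a maximum independent set?
\end{itemize}
Each is answered by a simple dynamic program, and the known general algorithms treat them alike. We will see that, under the two-cycle conjecture, their complexities are $O(1)$, $\Theta(\log\log n)$, and $\Theta(\log n)$, and that there is no fourth possibility.

\subsection{Setting: MPC Model}

In the MPC model \cite{KSV}, an input of $O(n)$ words of $O(\log n)$ bits is spread over machines with $O(n^\delta)$ words of memory each, for a constant $0<\delta<1$. In a round, a machine computes locally and then sends and receives $O(n^\delta)$ words. Our input is a labeled rooted tree, given as a list of child--parent edges with arbitrary node identifiers. This is the standard representation of \cite{Gupta}.

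Unconditional superconstant lower bounds for problems in $\mathsf P$ would separate $\mathsf{NC}^1$ from $\mathsf P$ \cite{RVW}. We therefore use the \emph{two-cycle conjecture}, in the form stated in \cite{CC}: for no $\delta<1$ can a randomized algorithm with polynomially many machines distinguish an undirected $n$-cycle from two $n/2$-cycles in $o(\log n)$ rounds. Accordingly, a lower bound of $\Omega(g)$ means that no algorithm takes $o(g)$ rounds.

\subsection{Prior Work: One Running Time for All Problems}

Bateni et al.\ \cite{Bateni} solve dynamic programming (DP) problems in trees in $O(\log n)$ rounds. Gupta, Latypov, Maus, Pai, S\"arkk\"a, Studen\'y, Suomela, Uitto, and Vahidi \cite{Gupta}, building on \cite{Forests}, improve this to $O(\log D)$ rounds, deterministically and with linear total memory. They observe that their bound is conditionally optimal for the family as a whole, while individual problems can be easier. This leaves open which problems are easier, and how much easier they can be.

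\subsection{Key New Contribution: A Complete Classification}

We answer both questions for \emph{finite-state DP problems} (Definition~\ref{def:dp}). Informally, these are the problems in which the table of a subtree consists of one of finitely many states and an additive integer offset.

\begin{theorem}\label{thm:main}
Fix $0<\delta<1$. The finite-state DP problems in rooted trees, given as lists of child--parent edges, fall into three nonempty classes:
\begin{enumerate}
\item problems solvable in $O(1)$ rounds;
\item problems solvable in $O(\log\log n)$ rounds that, under the two-cycle conjecture, require $\Omega(\log\log n)$ rounds;
\item problems solvable in $O(\log n)$ rounds that, under the two-cycle conjecture, require $\Omega(\log n)$ rounds.
\end{enumerate}
The algorithms are deterministic and use $O(n)$ total memory. The lower bounds hold for randomized algorithms with error probability $1/3$ and polynomial total memory. The class of a problem can be computed from its finite description.
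\end{theorem}

The upper bound in the third class is that of \cite{Gupta}, and hardness of individual problems in that class will not come as a surprise. The main content of the theorem lies in the two gaps. For example, under the conjecture, any randomized $o(\log n)$-round algorithm with polynomial memory can be replaced with a deterministic $O(\log\log n)$-round algorithm with linear memory. Table~\ref{tab} gives examples.

\begin{table}
\centering
\begin{tabular}{lcc}
\toprule
Problem & Prior work \cite{Gupta} & This work\\
\midrule
Marked leaf below marked child, two legs & $O(\log D)$ & $O(1)$\\
\midrule
Clade testing in full binary trees & $O(\log D)$ & $\Theta(\log\log n)$\\
\midrule
Marked leaf below marked child, three legs & $O(\log D)$ & $\Theta(\log n)$\\
Independence, matching, vertex cover number & $O(\log D)$ & $\Theta(\log n)$\\
\bottomrule
\end{tabular}
\caption{Examples, proved in Section~\ref{sec:examples}. In each of them $D$ can be $\Theta(n)$. The lower bounds assume the two-cycle conjecture.}\label{tab}
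\end{table}

\subsection{Three-Step Algorithm}

One algorithm solves all problems of the first two classes. It never follows a long path, and it need not learn the table of any large subtree.
\begin{enumerate}
\item We \textbf{annotate} each node with a set of candidate states, such that subtrees with these states can be cyclically exchanged without affecting the answer. This takes $O(1)$ rounds in the first class and $O(\log\log n)$ rounds in the second (Section~\ref{sec:ann}).
\item We compute a \textbf{signature} of $O(1)$ words in $O(1)$ rounds. It consists of the numbers of occurrences of finitely many local patterns and the \emph{signs} of finitely many permutations induced by the parent pointers (Section~\ref{sec:sig}).
\item One machine \textbf{reads off the answer} from the signature (Section~\ref{sec:read}).
\end{enumerate}
Whenever this fails, we find a finite \emph{obstruction} (Section~\ref{sec:obs}), and an obstruction yields a lower bound (Section~\ref{sec:lower}). The proof can be summarized as follows:
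\begin{framed}
\noindent Under the two-cycle conjecture, a sublogarithmic MPC algorithm for a finite-state problem has only two useful global operations: counting, and taking the sign of a permutation.
\end{framed}

\subsection{Finite-State Dynamic Programming Problems}

Trees are finite, rooted, and unordered, with node labels from a finite alphabet $\Sigma$. A \emph{forest} is a possibly empty multiset of trees. We write $f+g$ for the union of forests, and $a(f)$ for the tree obtained by putting a root with label $a$ above $f$. A \emph{$k$-context} $K$ is a tree with $k$ special non-root leaves, called holes. Substituting forests for the holes gives the tree $K(f_1,\dots,f_k)$. A \emph{context} is a $1$-context.

\begin{definition}\label{def:dp}
A \emph{finite-state DP problem} is a function $F$ from trees to $\mathbb Z\cup\{\infty\}$, together with a map $q$ from forests onto a finite set $Q$ of \emph{states}, such that:
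\begin{enumerate}
\item The states $q(f+g)$ and $q(a(f))$ are determined by $q(f)$, $q(g)$, and $a$.
\item If $q(f)=q(g)$, there is an integer \emph{offset} $\gamma$ with $F(p(f))=F(p(g))+\gamma$ for every context~$p$.
\end{enumerate}
The task is to compute $F(T)$ for the input tree $T$.
\end{definition}

This is the notion of \emph{finite integer index} \cite{BF}, written in the language of forest algebras \cite{BW}. The operations $+$ and $a(\cdot)$ act on states, and hence also on sets of states and coordinatewise on tuples. The state of the empty forest is $0$, and $\Qt$ is the set of states of trees. A problem is described by one representative forest per state, the states and offsets that result from applying the operations to representatives, and the values $F(a(f))$ for representatives $f$.

\subsubsection{Example: Maximum-Weight Independent Set}

Let the labels be weights in $\{0,\dots,M\}$. Let $\alpha(f)$ be the maximum weight of an independent set in $f$, and let $\alpha^-(f)$ be the maximum over independent sets that avoid the roots. Put $q(f)=\min\{\alpha(f)-\alpha^-(f),M\}$. Then
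\[
\alpha^-(a(f))=\alpha(f),\qquad \alpha(a(f))=\alpha(f)+\max\{0,a-q(f)\},
\]
so Definition~\ref{def:dp} holds with $\gamma=\alpha(f)-\alpha(g)$.

\subsubsection{Beyond Optimization}

Every property definable in monadic second-order logic (MSO), also with modular counting, satisfies Definition~\ref{def:dp} with values in $\{0,1\}$ and all offsets zero \cite{Courcelle}. Examples include evaluating Boolean formulas and deciding whether a locally checkable labeling problem (LCL) has a solution. Problems with a unique output at each node are treated in Section~\ref{sec:labels}.

\subsection{Scope}

We classify worst-case complexity as a function of $n$, for edge lists. We do not classify problems with unbounded weights, search problems with many valid outputs, or other input representations. Some finiteness assumption is necessary: with arbitrary $O(1)$-word tables, as in \cite{Gupta}, the conjecture implies that other complexities occur (Section~\ref{sec:other}).

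\subsection{Further Discussion on Related Work}

\paragraph{Balliu, Brandt, Fischer, Latypov, Maus, Olivetti, and Uitto.}
The work \cite{Speedup} solves LCLs in forests exponentially faster in MPC than in the LOCAL model. The accompanying lower bounds come from \cite{GKU} and apply to component-stable algorithms. Our problems are global, and our lower bounds need no stability assumption. Lemma~\ref{lem:log} is in the spirit of the pumping argument of Chang and Pettie \cite{CP} for the LOCAL model.

\paragraph{Benedikt and Segoufin.}
The closest structural result is in \cite{BS}. It characterizes the regular tree languages definable in first-order logic with modular counting through \emph{guarded swaps}, which exchange parts of a tree at places that look alike. Swaps do not give the right criterion in MPC: the two-leg problem is not invariant under them, and yet it takes $O(1)$ rounds. We need even permutations instead. For words, a related distinction appears in the study of locally commutative categories \cite{CT}.

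\paragraph{Niemist\"o; Harwath and Schweikardt.}
That the sign of a permutation can reveal nonlocal information was observed by Niemist\"o \cite{Niemisto}. Harwath and Schweikardt \cite{HS} used this to obtain nonlocal order-invariant properties of strings. Our two-leg example is a variant of their examples. Our contribution here is the converse: under the conjecture, signs are the only such phenomenon.

\paragraph{Other Related Work.}
Nanongkai and Scquizzato \cite{NS} show that many individual problems are equivalent to the two-cycle problem. Our reduction combines three known ideas: rewiring isomorphic neighborhoods layer by layer \cite{AMSS,GKU}, commutators as in Barrington's theorem \cite{Barrington}, and iterating a fast algorithm for short instances \cite{BDELM,CC}.

\section{Preliminaries}

Sorting and prefix sums take $O(1)$ deterministic rounds with linear total memory \cite{GSZ}. In particular, all nodes can aggregate over their children, or read a word from their parent, in $O(1)$ rounds. We use three further results.

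\begin{fact}[\cite{Gupta}]\label{f:dp}
Fix a finite commutative monoid. Let the value of each node of a tree be a given function of the sum of the values of its children. Then all values can be computed deterministically in $O(\log D)$ rounds with linear total memory.
\end{fact}

Once all states are known, $F(T)$ is obtained by summing offsets. Thus every finite-state DP problem takes $O(\log D)$ rounds.

\begin{fact}[\cite{CC}]\label{f:match}
In graphs of maximum degree $2$, a constant-factor approximation of a maximum matching can be found deterministically in $O(1)$ rounds with linear total memory.
\end{fact}

\begin{fact}[\cite{Courcelle,Parikh}]\label{f:parikh}
If a set of ordered labeled trees is definable in MSO with modular counting, then the set of its vectors of label counts is definable in Presburger arithmetic.
\end{fact}

The \emph{sign} of a sequence of distinct keys is the parity of its number of inversions.

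\begin{lemma}\label{lem:sign}
The sign of a sequence of at most $n$ keys of $O(\log n)$ bits can be computed deterministically in $O(1)$ rounds with $O(n)$ total memory.
\end{lemma}
\begin{proof}
Write the keys with $O(1)$ digits in base $B=\lceil n^{\delta/2}\rceil$. We count each inversion at the first digit where its keys differ. For each digit position, sort stably by the preceding digits. It remains to count the inversions of this digit inside each group of equal prefixes.

Summarize a run of digits by its histogram and its number of inversions. Summaries have $O(B)$ words, and those of adjacent runs can be merged. Use a tree of machines with fan-in $B$ and depth $O(1)$, in which each machine finishes the groups that it sees entirely and forwards the summaries of its first and last group.
\end{proof}

We write $T(v)$ for the subtree at $v$ and $a_v$ for the label of $v$. A node is \emph{above} its proper descendants, and two distinct nodes are \emph{incomparable} if neither is above the other. The \emph{$r$-prefix} of a tree consists of its nodes of depth at most $r$. Trees \emph{agree to depth $r$} if there is an isomorphism of their $r$-prefixes that preserves labels at depths less than $r$.

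A context $p$ induces a function $Q\to Q$. If it fixes a state $x$, then Definition~\ref{def:dp} gives an integer $\gamma(p,x)$ such that
\begin{equation}\label{eq:pump}
F(K(p(f)))=F(K(f))+\gamma(p,x)\quad\text{for all contexts $K$ and all $f$ with $q(f)=x$.}
\end{equation}
The integer can be chosen independently of $f$, as replacing $f$ shifts both sides equally.

\section{Obstructions}\label{sec:obs}

\subsection{Rewiring a Tree}

Think of each non-root node as occupying a \emph{slot} at its parent. For a permutation $\pi$ of the non-root nodes, let $T^\pi$ be obtained by moving each $u$ to the slot of $\pi(u)$. Thus the parent maps satisfy $\pa_{T^\pi}=\pa_T\circ\,\pi$, and $(T^\pi)^\rho=T^{\pi\rho}$. The result need not be a tree. A \emph{rotation} of $T$ is a $3$-cycle $\rho$ such that $T^\rho$ is a tree.

There are three forms of rotations. In the last two, $\rho$ is $u_1\mapsto u_3\mapsto u_2\mapsto u_1$.
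\begin{itemize}
\item \textbf{Horizontal:} the nodes are pairwise incomparable. Both $3$-cycles are rotations.
\item \textbf{Mixed:} $u_1$ is above $u_2$ and incomparable with $u_3$. This turns $K(x(s),s')$ into $K(s,x(s'))$.
\item \textbf{Vertical:} $u_1$ is above $u_2$, which is above $u_3$. This turns $K(x(y(s)))$ into $K(y(x(s)))$.
\end{itemize}
There are no others. Cutting the three edges leaves four pieces, and every other $3$-cycle moves some node into a slot of its own piece.

\subsection{Definitions}

\begin{definition}[path obstruction]
A \emph{path obstruction} consists of a tree $T$, disjoint nonempty sets $U_1,\dots,U_m$ of non-root nodes, contexts $p_1,\dots,p_m$, and a permutation $\pi$, such that:
\begin{enumerate}
\item $\pi$ is an even permutation on each $U_i$ and fixes all other nodes;
\item $T^\pi$ is a tree and $F(T^\pi)\ne F(T)$;
\item $p_i$ fixes the states of $T(u)$ and $T^\pi(u)$ for every $u\in U_i$.
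\end{enumerate}
Its \emph{size} is $\sum_i|U_i|$.
\end{definition}

A triple of states is \emph{rotatable} if $F(K(f_1,f_2,f_3))=F(K(f_2,f_3,f_1))$ for every $3$-context $K$, where $f_1,f_2,f_3$ are forests with these states. The choice of the forests does not matter, since offsets cancel. A set $B\subseteq Q$ is \emph{free} if all triples in $B^3$ are rotatable. As $3$-cycles generate the even permutations, any even permutation of disjoint subforests with states in one free set preserves $F$.

If $z$ and $z'$ are rotatable, then so is $a(z)$, by making the new roots part of $K$, and so is $z+z'$, by rotating the summands one after the other. Consequently, \emph{free sets are closed under $+$ and $a(\cdot)$}. Singletons and subsets of free sets are also free.

Define
\[
Z_0=\Qt^3,\qquad Z_{k+1}=\{a(z_1+\dots+z_m): a\in\Sigma,\ m\ge0,\ z_i\in Z_k\}.
\]
Then $Z_k$ consists of the states of triples of trees that agree to depth $k$. The sequence decreases, so it equals a fixed set $Z$ for all $k\ge|Q|^3$.

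\begin{definition}[branching obstruction]
A \emph{branching obstruction} is a triple in $Z$ that is not rotatable.
\end{definition}

In \eqref{eq:const} we fix a constant $b\ge3$, computable from $|\Sigma|$ and $|Q|$. The classes of Theorem~\ref{thm:main} are as follows. A problem with a path obstruction of size at most $b$ is in class 3. Any other problem is in class 2 if it has a branching obstruction, and in class 1 if it has none.

\medskip\noindent\textbf{In Sections~\ref{sec:ann} and~\ref{sec:sig} we assume that there is no path obstruction of size at most $b$.}

\section{Annotating the Tree}\label{sec:ann}

\begin{definition}[annotation]
An \emph{annotation} assigns a free set $G(v)$ to every node $v$ so that $a_v\bigl(\sum_{u}G(u)\bigr)\subseteq G(v)$, where $u$ ranges over the children of $v$.
\end{definition}

By induction, $G(v)$ contains the state of $T(v)$. The true states form an annotation, but they may be expensive to find. We show that it suffices to look $O(\log n)$ levels down.

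\subsection{Rotating Along Similar Paths}

Consider a tree $T$ with at most three \emph{strands}: downward paths of non-root nodes whose top nodes are pairwise incomparable. The \emph{side forest} of a strand node consists of the subtrees of its children outside the strand. Suppose that each strand node, except the last one on its strand, has a \emph{kind} $(a,B)$, where $a$ is its label and $B$ is a free set that contains the state of its side forest.

Let $\rho_0$ be a rotation on strand nodes $u_1,u_2,u_3$. Let $u_i^j$ be the node $j$ steps below $u_i$ on its strand, and let $\rho_j$ be the corresponding $3$-cycle on $u_1^j,u_2^j,u_3^j$. We say that $\rho_0$ is \emph{aligned for $J$ steps} if the nodes $u_i^J$ exist and $u_1^j,u_2^j,u_3^j$ have the same kind for each $j<J$. The three paths are allowed to overlap. Put
\[
\ell=|Q|^6,\qquad \mu=3\ell|Q|,\qquad N=\bigl(|\Sigma|\,2^{|Q|}\mu+1\bigr)\ell.
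\]

\begin{lemma}\label{lem:align}
Let $\rho_0$ be aligned for $J$ steps.
\begin{enumerate}
\item[(a)] For every $j\le J$, $T^{\rho_j}$ is a tree and $F(T^{\rho_j})=F(T^{\rho_0})$.
\item[(b)] If $J\ge N$, then $F(T^{\rho_0})=F(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On strand nodes we have
\[
\pa_T\circ\,\rho_{j+1}=\rho_j\circ\pa_T=\rho_j\circ(\pa_T\circ\,\rho_j)\circ\rho_j^{-1}.
\]
Hence renaming the nodes by $\rho_j$ turns $T^{\rho_j}$ into $T^{\rho_{j+1}}$, except that the side forests of $u_1^j,u_2^j,u_3^j$ are permuted cyclically. These forests contain no strand nodes, and their states lie in one free set.

(b) Call a kind frequent if it occurs at least $\mu$ times among $u_1^0,\dots,u_1^{N-1}$. Fewer than $|\Sigma|2^{|Q|}\mu$ of these nodes have an infrequent kind. So there is an interval $I$ of $\ell$ indices at which all kinds are frequent.

For each frequent kind, at least $3\ell$ side forests of that kind have a common state. Permute the side forests of this kind so that all nodes $u_i^j$ of this kind with $j\in I$ receive that state. The permutation can be made even by exchanging two forests of equal state. It then changes neither $F(T)$ nor any $F(T^{\rho_j})$, so we may assume that it has been applied.

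Now for $j\in I$ the three nodes $u_i^j$, with their side forests, are contexts that induce the same function $\lambda_j\colon Q\to Q$. Let $y_j\in Q^6$ list the states of $T(u_i^j)$ and $T^{\rho_j}(u_i^j)$ for $i=1,2,3$. We claim that $y_j=\lambda_j(y_{j+1})$ for $j\in I$. For $T$ this is immediate. By the renaming in (a), $T^{\rho_j}(u_i^j)$ has the same state as $T^{\rho_{j+1}}(\rho_j(u_i^j))$. In the latter tree the strand child of $\rho_j(u_i^j)$ is $u_i^{j+1}$, which proves the claim.

Among the $\ell+1$ tuples involved, two are equal, say $y_j=y_{j'}$ with $j<j'$. The context that induces $\lambda_j\circ\dots\circ\lambda_{j'-1}$ fixes all six states of $y_j$. Since $\rho_j$ does not give a path obstruction of size $3$, we have $F(T^{\rho_j})=F(T)$. Now apply (a).
\end{proof}

\subsection{Logarithmic Depth Suffices}

Let $G_0(v)=\Qt$ and $G_{t+1}(v)=a_v\bigl(\sum_uG_t(u)\bigr)$, summing over the children. Then $G_t(v)$ is the set of states of trees that agree with $T(v)$ to depth $t$. In particular, $G_{t+1}(v)\subseteq G_t(v)$.

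\begin{lemma}\label{lem:log}
If $t\ge N(1+\lfloor\log_2|T(v)|\rfloor)$, then $G_t(v)$ is free.
\end{lemma}
\begin{proof}
We use induction on $|T(v)|$. Follow a path $v=v_0,v_1,\dots$ that always enters a largest child subtree, for $N$ steps or until a leaf. For $j<N$, let $B_j$ be the sum of $G_{t-j-1}(u)$ over the children $u$ of $v_j$ outside the path. Each such $u$ has $|T(u)|\le|T(v)|/2$, so $B_j$ is free by induction.

If the path ends before $v_N$, then $G_t(v)$ is free by the closure properties. Otherwise, every state in $G_t(v)$ is the state of a tree that begins with a path of $N+1$ nodes, the first $N$ of which have the kinds $(a_{v_j},B_j)$. Put three such trees into a $3$-context. The rotation of their roots is aligned for $N$ steps, so it preserves $F$ by Lemma~\ref{lem:align}.
\end{proof}

\subsection{Constructing the Annotation}

\begin{lemma}\label{lem:ann}
An annotation can be computed deterministically with $O(n)$ total memory in $O(\log\log n)$ rounds. If there is no branching obstruction, $O(1)$ rounds suffice.
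\end{lemma}
\begin{proof}
For $k=|Q|^3$ we have $G_k(v)^3\subseteq Z$. Without a branching obstruction, $G_k$ is therefore an annotation, and it is computed by $k$ aggregation steps.

In general, let $t=N(1+\lfloor\log_2n\rfloor)$. To save memory we first use tree contraction \cite{MR}. Each remaining node $v$ holds a function $\varphi_v\colon Q\to Q$, initially $a_v(\cdot)$, that maps the sum of the states of its current children to its own state. Absorbing a leaf child $u$ replaces it with $x\mapsto\varphi_v(x+\varphi_u(0))$. Absorbing an only child $u$ replaces it with $\varphi_v\circ\varphi_u$.

At least a quarter of the nodes are leaves, or at least a quarter are only children. In the first case we absorb all leaves. In the second case the edges above the only children form paths, and we contract a matching given by Fact~\ref{f:match}. After $O(\log\log n)$ steps we have a tree $T^\circ$ with $O(n/t)$ nodes. The sizes decrease geometrically, so we can store all intermediate trees.

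On $T^\circ$ define $G^\circ_0(v)=\Qt$ and $G^\circ_{j+1}(v)=\varphi_v\bigl(\sum_uG^\circ_j(u)\bigr)$. The pairs $(v,j)$ with $j\le t$ form a forest of size $O(n)$ and depth at most $t$, in which the parent of $(v,j)$ is $(\pa(v),j+1)$. After adding a common root, Fact~\ref{f:dp} evaluates it in $O(\log t)$ rounds. A node $t$ levels below $v$ in $T^\circ$ is at least $t$ levels below $v$ in $T$. Hence $G_t^\circ(v)\subseteq G_t(v)$, which is free by Lemma~\ref{lem:log}.

Set $G(v)=G_t^\circ(v)$ on $T^\circ$. On absorbed nodes define $G$ from the bottom up, by requiring equality in the definition of an annotation. These sets are free by closure. They are computed by undoing the contraction, applying $\varphi_u$ to the sum of the sets of the children that $u$ had when it was absorbed. Finally, for $v$ in $T^\circ$, summing over its children in $T$ gives
\[
a_v\Bigl(\sum_u G(u)\Bigr)=G^\circ_{t+1}(v)\subseteq G^\circ_t(v)=G(v).\qedhere
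\]
\end{proof}

\section{Solving DP Problems from Signatures}\label{sec:sig}

\subsection{Colors}

For $B\subseteq Q$, let $jB$ be the $j$-fold sum $B+\dots+B$. Put $h=(2^{|Q|})!$, so that $(j+h)B=jB$ for all $j\ge h$. Two counts have the same \emph{capped} value if they are equal, or if both exceed $2h$ and they are congruent modulo $h$. Capping is compatible with addition.

In an annotated tree, let $\chi_0(v)=(a_v,G(v))$. Let $\chi_{j+1}(v)$ consist of $\chi_0(v)$ and the capped number of children of $v$ with each value of $\chi_j$. By induction, $\chi_{j+1}$ determines $\chi_j$. The \emph{color} of $v$ is $\chi(v)=\chi_{2N}(v)$.

We will use the following observation. Suppose that we rearrange the nodes into another tree, in which every node keeps its capped number of children with each old value of $\chi_j$. The sums $\sum_uG(u)$ do not change, so $G$ remains an annotation. By induction on $i\le j$, no $\chi_i$ changes either.

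\begin{lemma}\label{lem:rot}
In an annotated tree, every rotation on three nodes of the same color preserves $F$.
\end{lemma}
\begin{proof}
Horizontal rotations preserve $F$ because the sets $G(v)$ are free. For the other two forms we build strands. The kind of a strand node is its label together with the sum of $G$ over its children outside the strand. If two nodes have equal $\chi_{i+1}$ and their strand children have equal $\chi_i$, then they have the same kind.

\emph{Mixed rotations.} Here we only assume that $u_1,u_2,u_3$ have equal $\chi_N$. Suppose that $u_1^j,u_2^j,u_3^j$ have equal $\chi_{N-j}$ and that $u_1^j$ is above $u_2^j$. Let $u_1^{j+1}$ be the child of $u_1^j$ towards $u_2^j$. Choose children $u_2^{j+1}$ of $u_2^j$ and $u_3^{j+1}$ of $u_3^j$ with the same $\chi_{N-j-1}$ as $u_1^{j+1}$. After $N$ steps we have two strands, from $u_1$ to $u_2^N$ and from $u_3$ to $u_3^N$, and Lemma~\ref{lem:align}(b) applies.

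\emph{Vertical rotations.} We build one strand in the same way. Let $u_1^{j+1}$ be the child of $u_1^j$ towards $u_2^j$, and let $u_2^{j+1}$ be the child of $u_2^j$ towards $u_3^j$. If they have equal $\chi_{2N-j-1}$, choose a child $u_3^{j+1}$ of $u_3^j$ with that value and continue. If this succeeds $N$ times, Lemma~\ref{lem:align}(b) applies.

Otherwise, at some step $j<N$ the two children have different values $\xi\ne\eta$ of $\chi_i$, where $i=2N-j-1\ge N$. By Lemma~\ref{lem:align}(a) it suffices to treat $\rho_j$, which replaces a subtree $x(y(s))$ with $y(x(s))$. The roots of $x,y,s$ have equal $\chi_{i+1}$, so each has a $\xi$-child and an $\eta$-child. Listing these children first, write
\[
x=a(x'(\cdot)+s_1+f_1),\qquad y=a(s_2+y'(\cdot)+f_2),\qquad s=a(s_3+s_4+f_3),
\]
where $x'$ and $y'$ are contexts or the identity. The states of $f_1,f_2,f_3$ lie in one free set, by the capped counts. Starting from $x(y(s))$, the mixed rotation on the three $\eta$-children gives
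\[
a\bigl(x'(a(s_2+s_4+f_2))+y'(a(s_3+s_1+f_3))+f_1\bigr).
\]
It preserves $F$ and $\chi_i$. The mixed rotation on the three $\xi$-children then gives
\[
a\bigl(s_2+y'(a(x'(a(s_3+s_4+f_2))+s_1+f_3))+f_1\bigr).
\]
This is $y(x(s))$ up to a cyclic permutation of $f_1,f_2,f_3$.
\end{proof}

\subsection{Signatures}

Let $C$ be the number of possible colors when any subset of $Q$ is allowed as $G(v)$. Put
\begin{equation}\label{eq:const}
b=6C\,4^C,\qquad \omega=|Q|!,\qquad \theta=1+2b+Cb\,\omega\,|Q|^{|Q|}.
\end{equation}
A color is \emph{rich} in an annotated tree if it occurs at least $\theta$ times on some downward path of at most $C\theta$ non-root nodes. The \emph{rank} of a non-root node is the number of nodes on a longest downward path that starts there and avoids rich colors. Thus nodes of rich color have rank $0$, and all ranks are less than $C\theta$.

We define \emph{ports} and \emph{types} recursively. The type of a node consists of its color and the capped number of its children with each port. The port of a non-root node is its color if that color is rich, and its type otherwise. The root has no port, and its type carries a special flag. Since ranks are bounded, there are $O(1)$ ports and types. A port determines color and rank. It is \emph{thin} if no node has two children with this port.

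\begin{definition}[signature]
Order the nodes of an annotated tree by type, breaking ties by identifier. The \emph{signature} consists of:
\begin{enumerate}
\item the set of rich colors;
\item the number of nodes of each type;
\item for each thin port, the sign of the sequence obtained by listing the nodes with this port in order and replacing each with its parent.
\end{enumerate}
\end{definition}

Given an annotation, each node finds its color, the colors of its $C\theta$ nearest ancestors, and then its type in $O(1)$ rounds. With Lemma~\ref{lem:sign}, the signature takes $O(1)$ rounds and $O(n)$ total memory.

\begin{theorem}\label{thm:sig}
If a finite-state DP problem $F$ has no path obstruction of size at most $b$, then annotated trees $T$ and $T'$ with equal signatures satisfy $F(T)=F(T')$.
\end{theorem}

The proof occupies the next three subsections. We modify the two trees without changing $F(T)$ or $F(T')$. First we make them differ only at nodes of rich color, and then only at $b$ nodes. Finally we arrange that they would form a path obstruction if their values were different.

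\subsection{Step 1: Agreeing Outside the Rich Colors}

Identify the nodes of $T$ and $T'$ through the two orders. This preserves types and the root. Call a tree on this node set and with this root an \emph{assembly} if each node has the capped numbers of children prescribed by its type. In every assembly, $G$ is an annotation and the colors are the same as in $T$.

For a thin port $\kappa$, the parent maps of $T$ and $T'$ are bijections from the $\kappa$-nodes onto the same set. Since the signs agree, \emph{they differ by an even permutation}. We maintain this property while replacing $T'$ with other assemblies.

\paragraph{Equalizing degrees.}
Fix a port $\kappa$, and let $B$ be the annotation of its nodes. Suppose that a node $u$ has more $\kappa$-children in $T'$ than in $T$. Then some node $v$ has fewer. As the capped counts agree, $\kappa$ is not thin, $u$ has more than $3h$ such children in $T'$, and $v$ has more than $2h$.

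In $T'$, choose a forest $f_1$ of $2h$ subtrees at $\kappa$-children of $u$, none containing $v$. Choose disjoint forests $f_2,f_3$ of $h$ subtrees each at $\kappa$-children of $v$, none containing $u$. All three states lie in the free set $hB=2hB$. Permuting the forests cyclically preserves $F$ and gives an assembly in which $u$ has lost $h$ children and $v$ has gained $h$. By repeating this, we give every node equally many $\kappa$-children in both trees. Only $\kappa$-nodes change their parents.

\paragraph{Renaming nodes.}
Process the ports $\kappa$ in order of decreasing rank. After equalizing degrees for $\kappa$, there is a permutation $\pi_\kappa$ of the $\kappa$-nodes with $\pa_{T'}=\pa_T\circ\,\pi_\kappa$ on these nodes. If $\kappa$ is thin, $\pi_\kappa$ is even. Otherwise, we make it even using the transposition of two $\kappa$-nodes that are siblings in $T$.

If $\kappa$ has positive rank, all $\kappa$-nodes have the same type, and their children have smaller rank. In this case rename each $\kappa$-node $u$ of $T'$ as $\pi_\kappa(u)$. The result is an isomorphic assembly in which all $\kappa$-nodes have the same parents as in $T$. The only other parents that change are those of children of $\kappa$-nodes, whose ports are processed later. If such a port is thin, its parent map is composed with the even permutation $\pi_\kappa$, so the parity property is maintained.

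Ports of rank $0$ are rich colors, and for them we do not rename. In the end,
\begin{equation}\label{eq:inv}
T'=T^\pi,\qquad \pi=\prod_{c\text{ rich}}\pi_c,\qquad \pi_c\text{ an even permutation of non-root nodes of color }c.
\end{equation}
From now on we use only colors, and the set of rich colors stays fixed.

\subsection{Step 2: Agreeing on All but \texorpdfstring{$b$}{b} Nodes}

Let $U$ be a set of non-root nodes of a tree. A pair $(u,v)\in U^2$ is \emph{blocked in $U$} if $u\ne v$ and no rotation on three nodes of $U$ maps $u$ to $v$.

\begin{lemma}\label{lem:block}
At most $3|U|$ pairs are blocked in $U$.
\end{lemma}
\begin{proof}
Let $(u,v)$ be blocked. We show that in each of three cases one of the nodes determines the other.

If $u$ is above $v$, a node of $U$ between them would give a vertical rotation with $u\mapsto v$. So $u$ is the lowest node of $U$ above $v$.

If $v$ is above $u$, a node of $U$ above $v$ would give such a vertical rotation. So $v$ is the highest node of $U$ above $u$.

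Let $u$ and $v$ be incomparable, and let $v'\in U\setminus\{v\}$ be incomparable with $u$. If $v'$ were incomparable with $v$ or above $v$, we would get a horizontal or a mixed rotation with $u\mapsto v$. So $v$ is above all other nodes of $U$ that are incomparable with $u$.
\end{proof}

For each rich color $c$, fix a node $e_c$ whose path to the root in $T$ contains at least $\theta$ non-root nodes of color $c$. The \emph{zone} of a node $u$ is the set of colors $c$ such that $u$ lies on the root path of $e_c$. A rotation of $T$ on three nodes of one zone preserves the node set of each of these paths: it either leaves the path untouched or exchanges two consecutive segments of it.

Suppose that the set $S$ of nodes moved by some $\pi_c$ has $|S|>6\cdot4^C$. Choose $U\subseteq S$ inside one zone with $|U|\ge|S|/2^C$. Then
\[
|U|^2>6|S|\ge3|U|+3|S|.
\]
By Lemma~\ref{lem:block}, there are $u,v\in U$ such that $(u,v)$ is not blocked in $U$ for the tree $T$, and $(u,\pi^{-1}(v))$ is not blocked in $S$ for the tree $T'$. Let $\rho$ and $\rho'$ be the corresponding rotations, using the identity for a pair of equal nodes.

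Replace $T$ with $T^\rho$ and $T'$ with $(T')^{\rho'}$. By Lemma~\ref{lem:rot}, both values of $F$ are preserved. Now \eqref{eq:inv} holds with $\rho^{-1}\pi\rho'$ in place of $\pi$. This permutation fixes $u$ and all nodes that $\pi$ fixed. We repeat until each $\pi_c$ moves at most $6\cdot4^C$ nodes. Then $\pi$ moves at most $b$ nodes, and each rich color still occurs $\theta$ times on a path of $T$.

\subsection{Step 3: Building an Obstruction}

A \emph{$c$-loop} is a context $T(u)\setminus T(v)$, where $u$ is above $v$ and both are non-root nodes of color $c$. Its top is $u$, and $v$ occupies its hole. It is \emph{clean} if $\pi$ moves neither $v$ nor any node of the loop. A clean loop appears unchanged in $T'$.

For each rich $c$, the path from Step 2 gives $\theta-1$ disjoint $c$-loops, of which at most $2b$ are not clean. By \eqref{eq:const}, we can keep $Cb\omega$ clean ones that induce the same function $\lambda_c\colon Q\to Q$.

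Loops of different colors may overlap, so we select $b\omega$ loops per color as follows. Consider the remaining loops of the colors that still need more. Select one whose top is deepest, and discard those that meet it. Each of them contains this top, so a selection uses up at most one loop per color. There are at most $Cb\omega$ selections. Hence the process succeeds, and the selected loops are pairwise disjoint.

Let $u$ be a node of color $c$ moved by $\pi$. Take an unused selected $c$-loop, remove it from its place, and insert it immediately above $u$, in both trees. This is the same rotation $\rho$ in $T$ and in $T'$: it acts on $u$, the top of the loop, and the occupant of its hole. By Lemma~\ref{lem:rot}, both values of $F$ are preserved. The permutation becomes $\rho^{-1}\pi\rho$, which moves the top of the loop in place of $u$. Thus \eqref{eq:inv} still holds, and the unused loops remain clean.

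In this way we put a stack of $\omega$ loops above each originally moved node. In the end, every moved node of color $c$ is, in both trees, the top of a context that induces $\lambda_c^\omega$. This function is idempotent because $\omega=|Q|!$. So any one of these contexts fixes the states of $T(u)$ and $T'(u)$ for all moved nodes $u$ of color $c$. If $F(T)\ne F(T')$, we have a path obstruction of size at most $b$. This proves Theorem~\ref{thm:sig}.\qed

\subsection{Reading Off the Answer}\label{sec:read}

By Theorem~\ref{thm:sig}, $F(T)$ is a function of $O(1)$ words. This function is also easy to evaluate.

\begin{lemma}\label{lem:read}
$F(T)$ can be computed from the signature with $O(1)$ arithmetic operations.
\end{lemma}
\begin{proof}
Fix the set of rich colors and the signs. Consider ordered annotated trees whose identifiers follow the preorder. Decorate each node with its type, the state of the forest of its children, and the state of the forest of its left siblings. Correctness of the decorations and of the set of rich colors is expressible in MSO. Each sign is the parity of the number of pairs of nodes that satisfy an MSO formula, so it is expressible with modular counting.

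Replace subforests with representatives, from the bottom up and from left to right. Each replacement contributes an offset determined by one decoration. Hence, once the decoration of the root is fixed, $F(T)$ is either $\infty$ or an affine function of the numbers of decorations. By Fact~\ref{f:parikh}, the relation between signature and value is Presburger definable for these trees.

Exchanging the identifiers of two nodes of one type flips a set of signs that depends only on that type. Arbitrary identifiers are therefore covered by allowing this flip for each type that occurs at least twice, which preserves definability. By Theorem~\ref{thm:sig} the resulting relation is a function. A Presburger-definable function is piecewise affine, with finitely many pieces given by linear inequalities and congruences.
\end{proof}

Together with Lemma~\ref{lem:ann}, this gives the upper bounds for classes 1 and 2.

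\section{Lower Bounds}\label{sec:lower}

\subsection{Hiding a Product of Permutations}

A \emph{$(w,r)$-instance} consists of a tree $T$, disjoint sets $W_1,\dots,W_m$ of $w$ non-root nodes each, and a permutation $\pi$, such that:
\begin{enumerate}
\item the $r$-prefixes of the subtrees $T(u)$, $u\in\bigcup_iW_i$, are pairwise disjoint;
\item for each $i$, the subtrees $T(u)$, $u\in W_i$, agree to depth $r$;
\item $\pi$ is a product of $O(1)$ $3$-cycles, each inside some $W_i$;
\item $T^\pi$ is a tree and $F(T^\pi)\ne F(T)$.
\end{enumerate}
Here $m=O(1)$. Our instances are built by repeating fixed pieces, so each machine can generate its part of them. Fix $0<\varepsilon<1$ with $\delta(1+\varepsilon)<1$. The next lemma holds for any function $F$ of trees with one-word values.

\begin{lemma}\label{lem:hide}
Suppose that for all large $w$ there is a $(w,r)$-instance with at most $w^{1+\varepsilon}$ nodes, where $r=r(w)\le w$ tends to infinity. Under the two-cycle conjecture, no algorithm with error probability $1/3$ and polynomial total memory computes $F$ on trees of these sizes in $o(\log r)$ rounds.
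\end{lemma}
\begin{proof}
Suppose there is such an algorithm. We use it to multiply permutations.

\emph{Encoding a product.} Number the nodes of $W_i$ by $[w]=\{1,\dots,w\}$, and regard their $r$-prefixes as copies of one tree. Let $\tau_1,\dots,\tau_r$ be permutations of $[w]$. For each $1\le j\le r$ and $x\in[w]$, attach each depth-$j$ node of copy $x$ to the counterpart of its parent in copy $\tau_j(x)$. Put $\tau=\tau_1\cdots\tau_r$. For $0\le j<r$, rename the depth-$j$ nodes of copy $\tau_{j+1}\cdots\tau_r(x)$ as those of copy $x$. This shows that the result is isomorphic to $T^\tau$. We can do this for all $W_i$ simultaneously. It takes $O(1)$ rounds, as each node needs only one entry of one permutation.

\emph{Making the product trivial or prescribed.} Let $\sigma=\sigma_1\cdots\sigma_k$ be a product of permutations of $[w-2]$, and let $x,y\in[w-2]$. Consider
\[
\bigl(\sigma\cdot(x\ \ w{-}1)\cdot\sigma^{-1}\cdot(y\ \ w)\bigr)^2=\bigl((\sigma(x)\ \ w{-}1)\cdot(y\ \ w)\bigr)^2.
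\]
If $\sigma(x)\ne y$, this is the identity. If $\sigma(x)=y$, it is a $3$-cycle that depends only on $y$, and conjugation by a known permutation turns it into any prescribed $3$-cycle. The conjugated expression has $4k+6$ factors, each a known permutation or some $\sigma_j^{\pm1}$.

Concatenate such expressions for the $3$-cycles of $\pi$ in each $W_i$, and pad with identities. For some $k=\Theta(r)$ this fits in $r$ layers. The encoded tree is isomorphic to $T^\pi$ if $\sigma(x)=y$, and to $T$ otherwise. Running the algorithm on it and on $T$ tells which case holds. We do this for all pairs $(x,y)$ in parallel, taking the majority of $O(\log w)$ independent runs. Thus we multiply $k$ permutations in $o(\log r)$ rounds, with high probability.

\emph{Counting cycles.} Given a two-cycle instance with $\nu$ nodes, put $w=2\nu+2$. Number its $2\nu$ directed edges, and let $\sigma$ map $(u,v)$ to $(v,v')$, where $v'\ne u$ is the other neighbor of $v$. Then $\sigma^{\nu/2}$ is the identity if and only if there are two cycles. A $k$-ary tree of products computes this power in $O(\log w/\log r)$ levels, and hence in $o(\log\nu)$ rounds. The total memory is polynomial and the local memory is $O(\nu^{\delta(1+\varepsilon)})$. This contradicts the conjecture.
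\end{proof}

\subsection{From Obstructions to Instances}

\begin{lemma}\label{lem:lbpath}
Under the two-cycle conjecture, a problem with a path obstruction requires $\Omega(\log n)$ rounds.
\end{lemma}
\begin{proof}
Insert a stack of $L$ copies of $p_i$ above every $u\in U_i$, and let $\pi$ act on the tops of the stacks. No state of an original node changes in $T$ or in $T^\pi$. By \eqref{eq:pump}, each of the two values of $F$ changes by a fixed multiple of $L$. They differ for $L=0$, so they differ for all large $L$.

Take $r=\lfloor w^{\varepsilon/2}\rfloor$ and $L=w(r+1)$, and divide each stack into blocks of $r+1$ copies. The $r$-prefix at the top of a block lies inside that block. Let $W_i$ consist of the tops of the stacks for $U_i$ and $w-|U_i|$ further tops of their blocks. This is a $(w,r)$-instance with $O(wr)$ nodes, and $\log r=\Theta(\log n)$. Apply Lemma~\ref{lem:hide}.
\end{proof}

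\begin{lemma}\label{lem:lbbranch}
Under the two-cycle conjecture, a problem with a branching obstruction requires $\Omega(\log\log n)$ rounds.
\end{lemma}
\begin{proof}
For each $z\in Z$ fix an equation $z=a(z_1+\dots+z_m)$ with $z_i\in Z$, and let $d\ge2$ bound all these $m$. The \emph{$k$-unfolding} of $z$ is obtained by expanding these equations to depth $k$ and replacing the remaining states with fixed trees. It consists of three trees with $O(d^k)$ nodes that have the states $z$ and agree to depth $k$.

If $z$ is not rotatable, then by closure some $z_i$ in its equation is not rotatable. Following such triples, we find a non-rotatable $z$ that reappears in its own expansion at some depth $k_0\ge1$.

Choose $r=\Theta(\log w)$ such that $d^r\le w^{\varepsilon/2}$ and $k_0$ divides $r+1$. The $(r+1)$-unfolding of $z$ has an occurrence of $z$ at depth $r+1$. Substitute another copy of the unfolding there, and continue until there are $w$ copies. We get trees $s_1,s_2,s_3$ with states $z$ and $O(wd^r)$ nodes. The subtrees at the $3w$ roots of the copies agree to depth $r$ and have disjoint $r$-prefixes.

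Let $K$ be a fixed $3$-context showing that $z$ is not rotatable, and put $T=K(s_1,s_2,s_3)$. Let $\pi$ turn it into $K(s_2,s_3,s_1)$. Let $W_1$ consist of the roots of $s_1,s_2,s_3$ and $w-3$ other roots of copies. Lemma~\ref{lem:hide} applies with $\log r=\Theta(\log\log n)$.
\end{proof}

\section{Deciding the Class and Further Applications}

\subsection{Finding Obstructions}

\begin{lemma}\label{lem:decide}
It is decidable whether a problem has a path obstruction of size at most $b$, and whether it has a branching obstruction.
\end{lemma}
\begin{proof}
Consider trees $T$ and $T^\pi$ with different values, and at most $b$ marked nodes that include all nodes moved by $\pi$. We shrink the pair to a computable size while keeping the values different and preserving the states at the marked nodes in both trees.

Suppose a node has at least $b+|Q|$ children in $T$. At least $|Q|$ of its child subtrees contain no marked node, and two prefix sums of this list have equal states. Delete the subtrees between the two prefixes. This changes no state of a remaining subtree and shifts both values by the same offset.

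Along a downward path of $T$, the set of marked descendants takes at most $b+1$ values. So a sufficiently long path has three unmarked non-root nodes with the same marked descendants, the same state in $T$, and the same state in $T^\pi$. The two contexts between them occur in both trees, and deleting them changes no state of a remaining subtree. If one value is $\infty$, deleting either context keeps the values different. Otherwise, let $\Delta\ne0$ be their difference. By \eqref{eq:pump}, deleting the first context, the second, or both gives differences of the form $\Delta-\gamma_1$, $\Delta-\gamma_2$, and $\Delta-\gamma_1-\gamma_2$. These cannot all be zero.

Thus degree and depth can be bounded. The set $Z$ and the set of functions induced by contexts are computable from the description of the problem. Exhaustive search now decides whether a path obstruction of size at most $b$ exists. With three marked nodes, it also decides whether a given triple of $Z$ is rotatable.
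\end{proof}

\subsection{All Three Classes Occur}\label{sec:examples}

The following examples complete the proof of Theorem~\ref{thm:main}. Constant functions are in class 1, but that class contains more than one might expect.

\paragraph{Two Legs and Three Legs.}
In the $k$-leg problem, we accept if the tree consists of $k$ paths joined at the root, with one marked child of the root and one marked leaf, and these lie on the same leg. All conditions except the last are checked by counting.

For $k=2$, take the parent map on the non-root nodes, but send the marked child to the marked leaf and the other child to the other leaf. This permutation has two cycles in a yes-instance and one cycle in a no-instance. Its sign gives the answer in $O(1)$ rounds. Counts of local patterns do not suffice, as exchanging the lower halves of two long legs preserves them.

For $k=3$, let $p$ be a path of $\omega$ unmarked nodes, so that $p$ induces an idempotent function. Put a copy of $p$ in the middle of each leg, and rotate the tops of the three copies in a yes-instance. This is a path obstruction of size $3$, so the problem is in class 3.

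\paragraph{Clades.}
Accept if every node has zero or two children and the red leaves are exactly the leaves of some subtree $T(v)$. This is an MSO property. We use states with zero offsets that also record whether a forest is full binary and which leaf colors it contains.

There is no path obstruction. Suppose otherwise; by symmetry we may assume that $T$ is accepted. If $U_i$ contains a node of $T(v)$, then $p_i$ fixes the state of an all-red full binary tree, so $p_i$ contains a red leaf. Suppose that $U_i$ also contains a node $u$ outside $T(v)$. Then $T(u)$ has a blue leaf. After inserting $p_i$ above $u$, any subtree containing both a new and an old red leaf contains $T(u)$. The tree is now rejected, although $p_i$ fixes the state of $T(u)$, which is impossible. So each $U_i$ lies inside $T(v)$ or outside it. Then the nodes of $T(v)$ still form a complete subtree in $T^\pi$, and $T^\pi$ is accepted, a contradiction.

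There is a branching obstruction. Take three complete binary trees of depth $k$, one with red leaves and two with blue leaves. For large $k$ their states form a triple in $Z$. Let $K$ be a complete binary tree of depth $2$ whose leaves are one red leaf and three holes, with the first hole next to the red leaf. This context shows that the triple is not rotatable. Hence clade testing is in class 2.

\paragraph{Independent Sets, Matchings, and Vertex Covers.}
With unit weights, the state of a path in the independent set problem is the parity of its number of nodes. A two-node path, used as a context, fixes both states. A mixed rotation turns a root with legs of sizes $3,1,1$ into a root with legs of sizes $2,2,1$, and the independence number drops from $4$ to $3$. This is a path obstruction of size $3$, so the problem is in class 3. In trees, the matching number and the vertex cover number both equal $n-\alpha(T)$, so the same holds for them.

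\subsection{One Output per Node}\label{sec:labels}

Suppose that each node $v$ must output $F(T,v)$, where $(T,v)$ is the tree with $v$ marked and $F$ is a finite-state DP problem. This includes every MSO formula with one free node variable. We may set $F=\infty$ on trees without exactly one mark, as the states can count marks up to two.

An algorithm for the labeling task evaluates $F$: erase the mark, and read the output of that node. Conversely, $n$ parallel runs of an algorithm for $F$ solve the labeling task. Therefore the same decidable, conditional trichotomy holds for these tasks, with $O(n^2)$ total memory in the upper bounds.

\subsection{Beyond Finitely Many States}\label{sec:other}

Let $g(n)=\lfloor2^{\sqrt{\log n}}\rfloor$, and let $F(T)$ be the minimum of $g(n)$ and the height of $T$. This is a dynamic program whose tables hold a size and a height. Pointer doubling solves it in $O(\sqrt{\log n})$ rounds.

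Now take a root with $w$ legs of $g(w)-1$ nodes each. Let $W_1$ consist of the second node of one leg and the first nodes of all other legs. A rotation on that second node and two other nodes of $W_1$ increases $F$ by one. This is a $(w,g(w)-3)$-instance. By Lemma~\ref{lem:hide}, the complexity is $\Theta(\sqrt{\log n})$ under the conjecture. So Theorem~\ref{thm:main} does not extend to all problems with $O(1)$-word tables.

\section{Conclusions}

Under the two-cycle conjecture, every finite-state DP problem on a rooted tree given as an edge list takes $O(1)$, $\Theta(\log\log n)$, or $\Theta(\log n)$ rounds, and two finite obstructions tell which. In the third class, the hierarchical clustering of \cite{Gupta} has optimal worst-case running time. In the other two classes, it can be replaced with an annotation, counts, and signs.

Several questions remain open. What is the classification under a promise that the diameter is $n^{o(1)}$, so that a few long paths fit in one machine? What happens in unrooted trees, where there are no parent pointers to define the permutations? And does the trichotomy extend to MSO optimization problems with unbounded input weights?

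\end{document}
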